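# RECOGNITION OF HIDDEN DIAGONAL DOMINANCE FROM SIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signs of the basic solutions of a nondegenerate linear complementarity problem with a P-matrix form a unique sink orientation of a cube. We ask which sign patterns can be reproduced by a problem with a hidden positive row diagonally dominant (hprdd) matrix, when any number of auxiliary complementary pairs, kept nonnegative, may be added. They are exactly the patterns that have a certain drawing in the maximum norm. For transposes of hprdd matrices, they are exactly the patterns that no symmetric submodular function blocks. A problem with a $4\times4$ symmetric positive definite matrix fails both tests, while every unique sink orientation of dimension at most three passes both. Neither class of matrices reproduces all the patterns of the other. For patterns given on a list of bases, the first test is NP-complete.

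**Key words.** Diagonal dominance, P-matrices, Linear complementarity, Unique sink orientations, Stochastic games, Submodular functions.

**AMS subject classifications.** 15A39, 15B48, 90C33, 91A15.

## 1. Introduction and Terminology.

A real square matrix $C$ is *positive row diagonally dominant* (prdd) if $c_{ii}>\sum_{j\ne i}|c_{ij}|$ for every $i$. A matrix $A$ is *hprdd* if $AC=B$ for some prdd matrices $B$ and $C$. We call $A$ *hpcdd*, with "c" for column, if $A^T$ is hprdd. Both kinds are P-matrices, meaning that their principal minors are positive [17]. Morris [11] recognized the hprdd class by linear programming, found a positive definite matrix outside it, and proved the following.

**THEOREM 1.1** ([11, Theorem 3.1]). *A square matrix $A$ is hprdd if and only if $R=S=0$ is the only pair of square matrices with $R+A^TS=0$ and with $r_{ii}\ge|r_{ij}|$, $s_{ii}\ge|s_{ij}|$ for all $i,j$.*

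Such a certificate depends on the magnitudes of the entries of $A$. Many pivoting methods for the linear complementarity problem read only signs. Can such a method tell that its P-matrix is not hprdd, or could a suitable, perhaps much larger, hprdd problem always show it the same signs?

A *problem* $(A,q)$ of order $N$ consists of an $N\times N$ P-matrix and a vector. For each $\alpha\subseteq[N]=\{1,\dots,N\}$, the equation $w=Az+q$ has one *basic solution* with $w_i=0$ for $i\in\alpha$ and $z_i=0$ for $i\notin\alpha$. The problem is *nondegenerate* if $z+w$ has no zero entry in any basic solution.

A *table* of width $n\ge1$ is a nonempty family $X$ of subsets of $[n]$, its *rows*, with a vector $\sigma(\alpha)\in\{\pm1\}^n$ for each row. The table of a nondegenerate problem has all subsets as rows, and $\sigma(\alpha)$ is the sign vector of $z+w$. A problem of order $N\ge n$ *simulates* a table of width $n$ if for every row $\alpha$ there is a solution $(z^\alpha,w^\alpha)$ of $w=Az+q$ with

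$$
\begin{aligned}
&w^\alpha_i=0,\quad \sigma_i(\alpha)z^\alpha_i>0 &&(i\in\alpha),\\
&z^\alpha_i=0,\quad \sigma_i(\alpha)w^\alpha_i>0 &&(i\in[n]\setminus\alpha),\\
&z^\alpha_i\ge0,\quad w^\alpha_i\ge0,\quad z^\alpha_iw^\alpha_i=0 &&(i>n).
\end{aligned}\tag{1.1}
$$

Thus the first $n$ pairs follow the table and the auxiliary pairs are kept solved. Once the first $n$ zeros are imposed, the last line is a complementarity problem with a P-matrix, whose solution is unique and continuous in $q$ [1]. A simulating problem can therefore be made nondegenerate by perturbing $q$.

Each index $i$ divides the rows into four classes,

$$Z_i^\pm=\{\alpha: i\in\alpha,\ \sigma_i(\alpha)=\pm1\},\qquad W_i^\pm=\{\alpha: i\notin\alpha,\ \sigma_i(\alpha)=\pm1\}.$$

Write $\alpha\succ_i\beta$ if $(\alpha,\beta)$ lies in $Z_i^+\times W_i^-$ or in $W_i^+\times Z_i^-$. The index $i$ *separates* $\alpha$ and $\beta$ if $\alpha\succ_i\beta$ or $\beta\succ_i\alpha$. We sometimes define a table by listing these classes on an abstract set of rows. This is legitimate when every two rows are separated, since they then correspond to different subsets. A table with all $2^n$ rows, every two of them separated, is a *unique sink orientation* [16]. The table of a nondegenerate problem is one [15], and simulation corresponds to the inherited orientations of [16].

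The question also concerns games. Consider a turn-based stochastic game with two actions per state, transition matrices $P_0,P_1$, rewards $r_0,r_1$ and discount factor $0\le\theta<1$. Let $D$ be diagonal, with $1$ at the maximizer's states and $-1$ at the minimizer's. The equations

$$z=D(I-\theta P_0)Dx-Dr_0,\qquad w=D(I-\theta P_1)Dx-Dr_1$$

define an hprdd problem (see [5, 6, 7, 13]). Its bases are the strategy profiles, its negative signs mark improving switches, and auxiliary pairs are states that are played optimally. A table that no hprdd problem simulates therefore comes from no such game, however many optimally played states are added. This concerns reductions that preserve signs, and does not exclude reductions of other kinds.

Necessary conditions on tables are known for P-matrices [4], M-matrices [2] and symmetric positive definite matrices [3]. The closest work is that of Klaus [8], who describes the orientations of games by means of hidden M-matrices. We know of no earlier sign condition that distinguishes hprdd matrices from P-matrices. The hprdd class was studied further in [12], and we claim no priority for the bare fact, obtained again in Section 6, that it is not closed under transposition.

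Theorems 2.1 and 3.1 characterize the tables simulated by hprdd and by hpcdd problems. Theorem 4.1 shows that the first criterion is NP-complete when the rows are listed. In Section 5 we show that four basic solutions of the positive definite problem

$$
A=\begin{bmatrix}1&1&10&4\\1&2&14&14\\10&14&117&78\\4&14&78&121\end{bmatrix},\qquad
q=\begin{bmatrix}13\\10\\129\\1\end{bmatrix}\tag{1.2}
$$

have signs that no hprdd or hpcdd problem of any order simulates. Each theorem below is stated after its proof.

## 2. The Drawing.

In this section $\|\cdot\|$ is the maximum norm. A *drawing* of a table of width $n$ assigns a point $v^\alpha\in\mathbb R^n$ to each row so that, for all distinct rows $\alpha,\beta$ and all $i$,

$$v_i^\alpha-v_i^\beta=\|v^\alpha-v^\beta\|\quad\Longrightarrow\quad\alpha\succ_i\beta.\tag{2.1}$$

The points of a drawing are distinct, because $\alpha\succ_i\beta$ and $\beta\succ_i\alpha$ cannot both hold.

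Suppose that $(A,q)$ simulates the table and that $AC=B$ with $B$ and $C$ prdd. We use the largest coordinate argument by which the matrices of games are shown to be P-matrices [6]. Put $x^\alpha=C^{-1}z^\alpha$. For distinct rows, $d=x^\alpha-x^\beta$ is nonzero, since $z^\alpha$ and $z^\beta$ have different supports. If $d_i=\|d\|$, then $(Cd)_i$ and $(Bd)_i$ are positive. That is,

$$z_i^\alpha>z_i^\beta\quad\text{and}\quad w_i^\alpha>w_i^\beta .$$

For $i>n$ this would make $z_i^\alpha$ and $w_i^\alpha$ both positive. Hence $i\le n$, and (1.1) shows that $i$ belongs to exactly one of $\alpha$ and $\beta$. If $i\in\alpha$ we obtain $z_i^\alpha>0>w_i^\beta$, and if $i\in\beta$ we obtain $w_i^\alpha>0>z_i^\beta$. In both cases $\alpha\succ_i\beta$. The same argument applies to $-d$, so the norm of $d$ is attained only among the first $n$ coordinates. These coordinates of the points $x^\alpha$ form a drawing.

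Conversely, take a drawing of a table with $m$ rows, and let $\varepsilon>0$. For $i\le n$, prescribe $(z_i^\alpha,w_i^\alpha)$ to be $(\varepsilon\sigma_i(\alpha),0)$ if $i\in\alpha$, and $(0,\varepsilon\sigma_i(\alpha))$ otherwise. Define functions on the points of the drawing by

$$f_i(v^\alpha)=v_i^\alpha-z_i^\alpha,\qquad g_i(v^\alpha)=v_i^\alpha-w_i^\alpha .$$

If $v_i^\alpha-v_i^\beta=\|v^\alpha-v^\beta\|$ with $\alpha\ne\beta$, then $\alpha\succ_i\beta$, and so $z_i^\alpha-z_i^\beta=w_i^\alpha-w_i^\beta=\varepsilon$. In this case

$$f_i(v^\alpha)-f_i(v^\beta)<\|v^\alpha-v^\beta\|,\qquad g_i(v^\alpha)-g_i(v^\beta)<\|v^\alpha-v^\beta\|.$$

For the remaining indices and ordered pairs of distinct rows, these inequalities hold once $\varepsilon$ is small. The $2n$ functions thus have a common Lipschitz constant $\gamma\in(0,1)$. Following McShane [10], extend them to $\mathbb R^n$ by

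$$f_i(x)=\max_{\alpha\in X}\bigl(f_i(v^\alpha)-\gamma\|x-v^\alpha\|\bigr),$$

and likewise for $g_i$. The Lipschitz inequality shows that the values at the points $v^\alpha$ are unchanged.

Each $\gamma\|x-v^\alpha\|$ is a maximum of $2n$ expressions $a\pm\gamma x_j$, with $a$ constant. Taking maxima two at a time, we can compute all the $f_i(x)$ and $g_i(x)$ in $p\le4mn$ steps

$$t_k=\max(\ell_k,\ell_k'),\qquad k=1,\dots,p,$$

where each of $\ell_k,\ell'_k$ has the form $a\pm\gamma x_j$, or the form $a\pm t_l$ with $l<k$. Let steps $k(i)$ and $k'(i)$ produce $f_i$ and $g_i$. Now regard the $t_k$ as independent variables, and define

$$z_i=x_i-t_{k(i)},\quad w_i=x_i-t_{k'(i)}\quad(i\le n),\qquad z_{n+k}=t_k-\ell_k,\quad w_{n+k}=t_k-\ell_k'\quad(k\le p).$$

Choose $\gamma<\mu_1<\dots<\mu_p<1$ and substitute $t_k=\mu_kx_{n+k}$. The definitions become $z=Cx+c$ and $w=Bx+b$. Every row of $B$ and of $C$ has a positive diagonal entry and one other nonzero entry, of smaller absolute value. Hence $A=BC^{-1}$ is hprdd, and $w=Az+q$ for $q=b-Ac$.

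Run the computation with input $v^\alpha$. Each auxiliary pair is then nonnegative and complementary, and the first $n$ pairs take their prescribed values. So (1.1) holds, and we have proved the first characterization.

**THEOREM 2.1.** *For a table of width $n$ with $m$ rows, the following are equivalent:*

1. *Some hprdd problem simulates the table.*
2. *The table has a drawing.*
3. *The table is simulated by a problem of order at most $5mn$ with matrix $BC^{-1}$, where $B$ and $C$ are prdd and have two nonzero entries in each row.*

There is a simple way for a drawing to be impossible. An *alternating cycle* for distinct indices $i,j$ is a closed sequence of rows

$$\alpha^0\succ_i\alpha^1\prec_j\alpha^2\succ_i\alpha^3\prec_j\cdots\prec_j\alpha^{2k}=\alpha^0$$

in which consecutive rows are separated by the displayed index only. In a drawing, the difference $d$ of two consecutive points, the earlier minus the later, satisfies $d_i>|d_j|$ or $-d_j>|d_i|$. In either case $d_i-d_j>0$. Thus $v_i-v_j$ would decrease strictly all the way around the cycle.

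**COROLLARY 2.2.** *No hprdd problem simulates a table that contains an alternating cycle.*

## 3. The Alternative for Transposes.

A *connectivity function* on $X$ is a real function $\kappa$ of the subsets of $X$ such that $\kappa(\emptyset)=0$, $\kappa(T)=\kappa(X\setminus T)$, and

$$\kappa(T)+\kappa(U)\ge\kappa(T\cap U)+\kappa(T\cup U).$$

Such a function is nonnegative and subadditive. The sets on which it vanishes are closed under union, intersection and complement. Say that $\kappa$ *splits* a pair of disjoint sets $(P,Q)$ if $\kappa(P\cup Q)=\kappa(P)+\kappa(Q)$. By submodularity, $\kappa(P)+\kappa(Q)-\kappa(P\cup Q)$ is nonnegative and does not increase when $P$ or $Q$ shrinks. Consequently,

$$\kappa\text{ splits }(P,Q)\quad\Longrightarrow\quad\kappa\text{ splits }(P',Q')\text{ for all }P'\subseteq P,\ Q'\subseteq Q.\tag{3.1}$$

A connectivity function *blocks* a table if it is not identically zero and it splits $(Z_i^+,W_i^-)$ and $(W_i^+,Z_i^-)$ for every $i$.

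Suppose first that $\kappa$ blocks a table that is simulated by an hpcdd problem $(A,q)$ of order $N$. For $f\in\mathbb R^X$, put

$$\|f\|=\int_{-\infty}^{\infty}\kappa(\{f>t\})\,dt=\int_0^\infty\bigl(\kappa(\{f>t\})+\kappa(\{f<-t\})\bigr)\,dt .$$

This is the Lovász extension of $\kappa$, which is convex because $\kappa$ is submodular [9]. It is also even and positively homogeneous, so it is a seminorm. It vanishes on constant functions.

Regard $z_i$ and $w_i$ as functions of the row $\alpha$. Their supports are disjoint, so for $t>0$,

$$\{z_i-w_i>t\}=\{z_i>t\}\cup\{w_i<-t\},\qquad \{z_i-w_i<-t\}=\{w_i>t\}\cup\{z_i<-t\}.$$

The function $\kappa$ splits both pairs on the right. For $i\le n$ this follows from (3.1), and for $i>n$ one set in each pair is empty. Integration gives

$$\|z_i-w_i\|=\|z_i\|+\|w_i\|,\qquad i=1,\dots,N.\tag{3.2}$$

By the Hahn–Banach theorem there are linear functionals $\phi_i$ with $|\phi_i(f)|\le\|f\|$ for all $f$ and $\phi_i(z_i-w_i)=\|z_i-w_i\|$. Equation (3.2) forces $\phi_i(z_i)=\|z_i\|$ and $-\phi_i(w_i)=\|w_i\|$. Hence the matrices with entries

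$$s_{ij}=\phi_j(z_i),\qquad r_{ij}=-\phi_j(w_i)\tag{3.3}$$

satisfy $s_{ii}\ge|s_{ij}|$ and $r_{ii}\ge|r_{ij}|$. Each $\phi_j$ vanishes on constants, so applying it to $w=Az+q$ gives $R+AS=0$. Theorem 1.1, applied to $A^T$, yields $R=S=0$.

Thus $\|z_i\|=0$, and small values of $t$ in the integral show that $\kappa(Z_i^+)=\kappa(Z_i^-)=0$ for $i\le n$. Every subset of $X$ can be formed from these sets by unions, intersections and complements. So $\kappa$ is identically zero, a contradiction.

Suppose next that no hpcdd problem simulates the table. Write $1_T$ for the indicator function of $T$, and set

$$z_i=1_{Z_i^+}-1_{Z_i^-},\qquad w_i=1_{W_i^+}-1_{W_i^-}\qquad(i\le n).$$

For every ordered pair $(P,Q)$ of disjoint subsets of $X$, add an auxiliary index $i$ with $z_i=1_P$ and $w_i=1_Q$. Let $N$ be the total number of indices. These functions satisfy (1.1).

Let $E$ be $\mathbb R^X$ modulo the constants. Let $V$ be the kernel of the linear map that sends a pair $(C,B)$ of $N\times N$ matrices to

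$$\Bigl(\sum_i(b_{ij}z_i-c_{ij}w_i)\Bigr)_{j=1}^N\in E^N.\tag{3.4}$$

If $V$ contained a pair of prdd matrices, then $C^Tw^\alpha-B^Tz^\alpha$ would be independent of $\alpha$. The hpcdd matrix $(BC^{-1})^T$, with a suitable $q$, would then simulate the table. So $V$ misses the open convex cone of prdd pairs.

We separate the two sets, as in [11]. There is a nonzero functional $\sum_{i,j}(r_{ij}c_{ij}+s_{ij}b_{ij})$ that vanishes on $V$ and is nonnegative on the closure of the cone. Taking one of $C,B$ to be zero and the other to be $e_i(e_i\pm e_j)^T$ gives $r_{ii}\ge|r_{ij}|$ and $s_{ii}\ge|s_{ij}|$. The functional factors through (3.4), so (3.3) holds for some linear functionals $\phi_1,\dots,\phi_N$ on $E$.

Now define $\|f\|=\max_j|\phi_j(f)|$. This is a nonzero seminorm on $\mathbb R^X$ that vanishes on constants. We have $\|z_i\|=s_{ii}$, $\|w_i\|=r_{ii}$ and $\phi_i(z_i-w_i)=s_{ii}+r_{ii}$, so (3.2) holds again.

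Put $\kappa(T)=\|1_T\|$. This function is not identically zero, vanishes at $\emptyset$, and is invariant under complement. For the auxiliary indices, (3.2) says that

$$\|1_P-1_Q\|=\kappa(P)+\kappa(Q)\quad\text{whenever }P\cap Q=\emptyset.\tag{3.5}$$

It follows that $\kappa$ is submodular:

$$\kappa(T)+\kappa(U)\ge\|1_T+1_U-1\|=\|1_{T\cap U}-1_{X\setminus(T\cup U)}\|=\kappa(T\cap U)+\kappa(T\cup U).$$

For $i\le n$, equations (3.2) and (3.5) give

$$\kappa(Z_i^+\cup W_i^-)+\kappa(W_i^+\cup Z_i^-)=\kappa(Z_i^+)+\kappa(W_i^-)+\kappa(W_i^+)+\kappa(Z_i^-).$$

By subadditivity, both pairs are split. So $\kappa$ blocks the table, and we have the second characterization.

**THEOREM 3.1.** *For every table, exactly one of these statements is true:*

1. *Some hpcdd problem simulates the table.*
2. *Some connectivity function blocks the table.*

Call a nonempty set $Y$ of rows *balanced* if, for each index $i$ that lies in some but not all members of $Y$, exactly half of $Y$ belongs to $Z_i^+\cup W_i^-$. The function $\kappa(T)=\min(|Y\cap T|,|Y\setminus T|)$ is a connectivity function, since it is a symmetric concave function of $|Y\cap T|$. For an index of the kind just described, $\kappa(T)=|Y\cap T|$ on all the sets that occur in the blocking condition. For any other index, one set in each pair misses $Y$. So $\kappa$ blocks the table if $|Y|\ge2$.

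**COROLLARY 3.2.** *No hpcdd problem simulates a table that contains a balanced set of at least two rows.*

## 4. Hardness Proof.

The hprdd property of a matrix can be checked in polynomial time [11]. We now consider the corresponding question for a table given by a list of its rows.

A small generic perturbation of a drawing is a drawing in which each distance is attained in a single coordinate. Once that coordinate has been guessed for each pair of rows, (2.1) is a system of strict linear inequalities. The existence of a drawing is therefore in NP.

Take an instance of 3-SAT. Introduce rows $a_x,b_x$ for each variable $x$, and rows $c_K,d_K$ for each clause $K$. The *special* pairs of rows are $\{a_x,b_x\}$ and $\{c_K,d_K\}$, together with $\{a_x,d_K\}$ and $\{c_K,b_x\}$ whenever $x$ occurs in $K$. There are three kinds of indices, listed below. In each case $W^+$ consists of all the remaining rows.

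| Index | $Z^+$ | $W^-$ | $Z^-$ |
|---|---|---|---|
| a literal $\ell\in\{x,\bar x\}$ | all $a_y$ | $b_x$ | all $d_K$ with $\ell\in K$ |
| an occurrence $(x,K)$ | $a_x$ and all $c_L$ with $L\ne K$ | $d_K$ | $b_x$ |
| a nonspecial pair $\{\alpha,\beta\}$, in one fixed order | $\alpha$ | $\beta$ | none |

On special pairs, the only relations are

$$a_x\succ_\ell b_x\ \ (\ell\in\{x,\bar x\}),\qquad c_K\succ_\ell d_K\ \ (\ell\in K),\qquad a_x\succ_{(x,K)}d_K,\qquad c_K\succ_{(x,K)}b_x .$$

Every two rows are separated, so this defines a table of polynomial size.

Suppose that it has a drawing. For each $x$, choose a literal in whose coordinate the distance from $a_x$ to $b_x$ is attained, and declare that literal false. For a clause $K$, the distance from $c_K$ to $d_K$ is attained at some literal $\ell\in K$, say of the variable $x$. If $\ell$ were false, then $v_\ell-v_{(x,K)}$ would decrease strictly along $a_x,b_x,c_K,d_K,a_x$, as in the proof of Corollary 2.2. So every clause contains a true literal.

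Conversely, given a satisfying assignment, define the coordinates as follows, with all unlisted values zero.

- The coordinate of the false literal of $x$ is $5$ at $a_x$ and $-5$ at $b_x$.
- The coordinate of a true literal $\ell$ is $5$ at $c_K$ and $-5$ at $d_K$, for all $K$ containing $\ell$.
- The coordinate $(x,K)$ is $4$ at $a_x,c_K$ and $-4$ at $b_x,d_K$.
- The coordinate of a nonspecial pair is $6$ at $\alpha$ and $-6$ at $\beta$.

A nonspecial pair has distance $12$, attained only in its own coordinate. The pair $\{a_x,b_x\}$ has distance $10$, attained only at the false literal of $x$. The pair $\{c_K,d_K\}$ has distance $10$, attained only at the true literals of $K$. The special pairs $\{a_x,d_K\}$ and $\{c_K,b_x\}$ have distance $8$, attained only at $(x,K)$. In each case the sign agrees with (2.1), so this is a drawing.

**THEOREM 4.1.** *It is NP-complete to decide whether a table, given by a list of its rows and their sign vectors, is simulated by an hprdd problem.*

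## 5. A positive definite problem that is not simulated.

The matrix in (1.2) is positive definite, since it equals $G_0^TG_0$ for

$$G_0=\begin{bmatrix}1&1&10&4\\0&1&4&10\\0&0&1&-2\\0&0&0&1\end{bmatrix}.$$

Four of the basic solutions of (1.2) are as follows.

| Row | $z$ | $w$ |
|---|---|---|
| $\alpha^0=\emptyset$ | $(0,0,0,0)$ | $(13,10,129,1)$ |
| $\alpha^1=\{1\}$ | $(-13,0,0,0)$ | $(0,-3,-1,-51)$ |
| $\alpha^2=\{1,2,3\}$ | $(50,47,-11,0)$ | $(0,0,0,1)$ |
| $\alpha^3=\{2,4\}$ | $(0,-26,0,3)$ | $(-1,0,-1,0)$ |

We have $\alpha^0\succ_1\alpha^1\prec_2\alpha^2\succ_1\alpha^3\prec_2\alpha^0$, and no other index separates consecutive rows. The four rows thus form an alternating cycle. They are also balanced, because each $z_i-w_i$ is positive in exactly two of them. Corollaries 2.2 and 3.2 both apply. They continue to apply after any small perturbation of the problem, in particular one that makes it nondegenerate.

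We show next that no smaller example exists. Call a unique sink orientation *good* if it has a drawing and is not blocked. The two orientations of width one come from $A=(1)$ and are good. An index $i$ is *combed* if the two facets $\{\alpha:i\in\alpha\}$ and $\{\alpha:i\notin\alpha\}$ can be named $X^+$ and $X^-$ so that $\alpha\succ_i\beta$ for all $\alpha\in X^+$ and $\beta\in X^-$.

Suppose that $i$ is combed and that both facets, with the index $i$ deleted, are good. Placing their drawings in the hyperplanes $v_i=\pm M$, with $M$ large, gives a drawing of the whole table. A blocking function would split $(X^+,X^-)$. It would therefore vanish on both facets and, by (3.1), satisfy

$$\kappa(T)=\kappa(T\cap X^+)+\kappa(T\cap X^-).$$

Its restrictions to the facets would be connectivity functions. One of them would be nonzero and, by (3.1) again, would block its facet. Hence the orientation is good.

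There are $12$ unique sink orientations of width two and $744$ of width three [14]. All $12$ have a combed index. In width three, the numbers combed in one, two and three specified indices are $2\cdot12^2$, $2^2\cdot2^4$ and $2^3$. So $3\cdot288-3\cdot64+8=680$ have a combed index, and these are good.

For the other $64$, let $\Pi$ be a cyclic permutation matrix of order three. Consider the problem with matrix $I+2\Pi$ and $q=(1,1,1)^T$, which gives the cyclic orientation of [15] (see [3]). The identity

$$(I+2\Pi)(4I-\Pi+2\Pi^2)=8I+7\Pi$$

and the same identity for $\Pi^T$ show that the matrix is both hprdd and hpcdd. Its table is therefore good.

On the four rows that do not contain $i$, the values of $w_i$ are $1,1,3,-1$. So no index is combed, and each direction of the cube has one edge oriented against the other three. The eight reflections $\alpha\mapsto\alpha\,\triangle\,\delta$, $\delta\subseteq[3]$, carry this triple of exceptional edges to eight different triples. Negating any set of the $\sigma_i$ then gives eight orientations for each triple. Reflections leave the relations $\succ_i$ unchanged and negations reverse them, so both preserve goodness. This accounts for the remaining $64$.

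**THEOREM 5.1.** *There is a nondegenerate problem with a $4\times4$ symmetric positive definite matrix whose table is simulated by no hprdd problem and by no hpcdd problem, of any order. Every unique sink orientation of width at most three is simulated both by an hprdd problem and by an hpcdd problem.*

The matrix in [11] was found by sampling Cholesky factors. For Gaussian Cholesky factors of large order, the stronger failure in Theorem 5.1 is typical. Let $G$ be an $n\times n$ upper triangular matrix and let $g\in\mathbb R^n$. Take the entries of $g$, and those of $G$ on and above the diagonal, to be independent standard normal variables. The problem $(G^TG,G^Tg)$ is almost surely nondegenerate.

For $J=\{4k+1,\dots,4k+4\}\subseteq[n]$, consider the rows $[4k]\cup\alpha$ with $\alpha\subseteq J$. Since $w=G^T(Gz+g)$ and $G^T$ is lower triangular, the first $4k$ entries of $Gz+g$ vanish in these basic solutions. Therefore

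$$w_J=G_{JJ}^T(G_{JJ}z_J+g_J).$$

With a fixed probability $\rho>0$, this problem of order four is close enough to (1.2) to have the sixteen signs displayed above. The four corresponding rows agree outside $J$, so they form a balanced alternating cycle in the whole table. These events are independent for different $k$.

**COROLLARY 5.2.** *There is a constant $\rho>0$ such that, in this Gaussian model, the probability that some hprdd or hpcdd problem simulates the table of $(G^TG,G^Tg)$ is at most $(1-\rho)^{\lfloor n/4\rfloor}$.*

## 6. Tables that distinguish rows from columns.

Morris [11] closes by asking for a P-matrix that is not hprdd although its transpose is. The difference between the two classes can already be seen in signs. Let $A'$ be the first matrix in the product

$$
\begin{bmatrix}1&0&-1&-1\\-2&3&0&2\\5&-10&2&-5\\-5&10&0&7\end{bmatrix}
\begin{bmatrix}12&0&0&11\\6&7&0&0\\0&7&11&0\\0&-7&0&11\end{bmatrix}=
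\begin{bmatrix}12&0&-11&0\\-6&7&0&0\\0&-21&22&0\\0&21&0&22\end{bmatrix}.
$$

The other two matrices are prdd, so $A'$ is hprdd. For $q'=(1,-1,1,-4)^T$ we find these basic solutions.

| Row | $z$ | $w$ |
|---|---|---|
| $\emptyset$ | $(0,0,0,0)$ | $(1,-1,1,-4)$ |
| $\{1\}$ | $(-1,0,0,0)$ | $(0,1,-4,1)$ |
| $\{1,2,3\}$ | $(1,1,2,0)$ | $(0,0,0,1)$ |
| $\{2,4\}$ | $(0,-1,0,2)$ | $(-1,0,1,0)$ |

Each $z_i-w_i$ is positive in exactly two rows, and this remains so after a small perturbation of $q'$. By Corollary 3.2, no hpcdd problem simulates these rows. In particular, $(A')^T$ is not hprdd.

For the opposite direction, take as rows the integers modulo $8$, arranged in a cycle. Give indices $1$ and $2$ the following classes.

| Index | $Z^+$ | $W^-$ | $W^+$ | $Z^-$ |
|---|---|---|---|---|
| $1$ | $2,6$ | $3,7$ | $0,4$ | $1,5$ |
| $2$ | $2,6$ | $1,5$ | $0,4$ | $3,7$ |

For every ordered pair $(P,Q)$ of disjoint nonempty sets with no edge of the cycle between them, add an index with $Z^+=P$, $W^-=Q$ and all other rows in $W^+$. Every two rows are now separated, and the added indices separate no consecutive rows. Hence

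$$0\succ_1 1\prec_2 2\succ_1\cdots\succ_1 7\prec_2 0$$

is an alternating cycle.

Suppose that $\kappa$ blocks this table. By (3.1) and indices $1$ and $2$, it splits $(\{t\},\{t+1\})$ for every $t$. By the added indices, it is additive over the three arcs that make up $T=\{0,1\}\cup\{3,4\}\cup\{6\}$. Therefore

$$\sum_{t\in T}\kappa(\{t\})=\kappa(T)=\kappa(\{2,5,7\})\le\kappa(\{2\})+\kappa(\{5\})+\kappa(\{7\}).$$

The same holds for each rotation of $T$. Adding the eight inequalities gives $5\sum_t\kappa(\{t\})\le3\sum_t\kappa(\{t\})$. So $\kappa$ vanishes on singletons, and hence everywhere, a contradiction.

By Theorem 3.1, an hpcdd problem simulates the table, and we may take it to be nondegenerate. The eight solutions in (1.1) are basic solutions of this problem. All their auxiliary signs are positive, so no auxiliary index separates them. They therefore form an alternating cycle in the problem's own table, and Corollary 2.2 applies.

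**THEOREM 6.1.** *There is a nondegenerate hprdd problem of order four whose table no hpcdd problem simulates. There is also a nondegenerate hpcdd problem whose table no hprdd problem simulates.*

The second problem in Theorem 6.1 is large, and we have not determined the least possible order. We also leave open the complexity of the test in Theorem 3.1, which as it stands is a linear program with one variable for each set of rows.

## REFERENCES

[1] R.W. Cottle, J.-S. Pang, and R.E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

[2] J. Foniok, K. Fukuda, B. Gärtner, and H.-J. Lüthi. Pivoting in linear complementarity: two polynomial-time cases. *Discrete and Computational Geometry*, 42:187–205, 2009.

[3] Y. Gao, B. Gärtner, and J. Lamperski. A new combinatorial property of geometric unique sink orientations. arXiv:2008.08992, 2020.

[4] B. Gärtner, W.D. Morris, Jr., and L. Rüst. Unique sink orientations of grids. *Algorithmica*, 51:200–235, 2008.

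[5] B. Gärtner and L. Rüst. Simple stochastic games and P-matrix generalized linear complementarity problems. In *Fundamentals of Computation Theory*, Lecture Notes in Computer Science 3623, Springer, 2005, pp. 209–220.

[6] T.D. Hansen and R. Ibsen-Jensen. The complexity of interior point methods for solving discounted turn-based stochastic games. arXiv:1304.1888, 2013.

[7] M. Jurdziński and R. Savani. A simple P-matrix linear complementarity problem for discounted games. In *Logic and Theory of Algorithms*, Lecture Notes in Computer Science 5028, Springer, 2008, pp. 283–293.

[8] L. Klaus. A strongly polynomial reduction for linear programs over grids. arXiv:1405.1827, 2014.

[9] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, 1983, pp. 235–257.

[10] E.J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

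[11] W.D. Morris, Jr. Recognition of hidden positive row diagonally dominant matrices. *Electronic Journal of Linear Algebra*, 10:102–105, 2003.

[12] W.D. Morris, Jr. and M. Namiki. Good hidden P-matrix sandwiches. *Linear Algebra and its Applications*, 426:325–341, 2007.

[13] L. Rüst. *The P-Matrix Linear Complementarity Problem: Generalizations and Specializations*. Ph.D. thesis, ETH Zürich, 2007.

[14] I. Schurr. *Unique Sink Orientations of Cubes*. Ph.D. thesis, ETH Zürich, 2004.

[15] A. Stickney and L. Watson. Digraph models of Bard-type algorithms for the linear complementarity problem. *Mathematics of Operations Research*, 3:322–333, 1978.

[16] T. Szabó and E. Welzl. Unique sink orientations of cubes. In *Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science*, 2001, pp. 547–555.

[17] M.J. Tsatsomeros. Generating and detecting matrices with positive principal minors. *Asian Information-Science-Life*, 1(2), 2002.
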